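# Sharp Pixelwise Rates for Isotropic Total Variation Deblurring with a Uniformly Invertible Blur

Claude

*Autonomous unpublished manuscript*

We consider the L2-TV model for two-dimensional images, with isotropic total variation and a blur that has finite range and a uniformly bounded inverse. Denoising is a special case. We prove that changing bounded data at distance more than $R$ from a pixel moves its restored value by $O((\log R)^{-3/2})$, whatever the image size. This order is attained when the range of the data is a large enough multiple of the regularization parameter. Under the usual step size conditions, the last iterate of the Gauss-Seidel proximity algorithm of Chen, Shen, Suter and Xu has error $O((\log k)^{-3/2})$ at every pixel. For the same range of data, no algorithm with finite propagation speed does better in the worst case.

**Keywords:** proximity algorithm, total variation, deblurring, Gauss-Seidel method, decay of sensitivity

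## 1. INTRODUCTION

This paper concerns the L2-TV deblurring model

$$\min\Big\{\tfrac12\|Kx-b\|^2+\mu\sum_{q\in\Omega}\|(Bx)_q\| : x\in\mathbb R^\Omega\Big\}.\tag{1}$$

Here $\Omega\subset\mathbb Z^2$ is a square of pixels, $\|\cdot\|$ is the Euclidean norm, and $(Bx)_q=(x_q-x_{q-e_1},\,x_q-x_{q-e_2})$. A difference that leaves $\Omega$ is set to zero. For this model, the Gauss-Seidel algorithm of Chen, Shen, Suter and Xu [1, Algorithm 2] reads

$$\begin{cases}u^{k+1}=\big(u^k+\alpha_1K(x^k-\beta(K^\top u^k+B^\top v^k))-\alpha_1b\big)/(1+\alpha_1),\\ v^{k+1}=P\big(v^k+\alpha_2B(x^k-\beta(K^\top u^{k+1}+B^\top v^k))\big),\\ x^{k+1}=x^k-\gamma(K^\top u^{k+1}+B^\top v^{k+1}),\end{cases}\tag{2}$$

where $P$ projects each $v_q\in\mathbb R^2$ onto the disc of radius $\mu$.

Scheme (2) solves no linear system, so information travels only a bounded number of pixels per iteration. Nevertheless, the tables in [1] show about the same iteration counts for $256\times256$ and $512\times512$ images. The stopping rule there averages over the image. We ask whether *every pixel* settles after a number of iterations independent of the image size, and how large that number is.

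Let $|q|$ denote the maximum norm on $\mathbb Z^2$. We assume that a blur $K$ is given for each square $\Omega$, and that for fixed $\rho\ge1$ and $\kappa>0$

$$K_{qq'}=0\ \text{ if }|q-q'|>\rho,\qquad \kappa\|x\|\le\|Kx\|\le\|x\|\ \text{ for all }x.\tag{3}$$

Then model (1) has a unique solution $\hat x(b)$. We consider data with $\|b\|_\infty\le M$. Define $\Lambda(R)$ as the supremum of $|\hat x(b)_o-\hat x(b')_o|$ over all squares $\Omega$, all $o\in\Omega$, and all such data $b,b'$ that agree within distance $R$ of $o$.

**Theorem 1.1.** *Assume (3). For $R\ge2$ we have $\Lambda(R)\le C\mu(\log R)^{-3/2}$. There is $M_0=M_0(\rho,\kappa)$ such that, if $M\ge M_0\mu$, then also $\Lambda(R)\ge c\mu(\log R)^{-3/2}$.*

**Theorem 1.2.** *Assume (3), $0<\alpha_1\beta<1$, $0<\alpha_2\beta\le1/8$ and $0<\gamma\le\beta$. Let the entries of $b,u^0,v^0,x^0$ be bounded by $M$. Then scheme (2) satisfies, for $k\ge2$,*

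$$\|x^k-\hat x(b)\|_\infty\le C\mu(\log k)^{-3/2},\qquad |\Omega|^{-1/2}\|x^k-\hat x(b)\|\le C\mu k^{-1/2}.$$

*If $M\ge M_0\mu$ and $a\ge1$, every deterministic method whose $k$th output at a pixel uses only the data within distance $ak$ has worst-case pixel error at least $c\mu(\log ak)^{-3/2}$. This includes scheme (2) started from zero.*

The positive constants $c,C$ depend only on $\rho,\kappa,M/\mu$ and the step sizes. So accuracy $\varepsilon\mu$ in root mean square costs $O(\varepsilon^{-2})$ iterations, whereas the same accuracy at every pixel costs $\exp(\Theta(\varepsilon^{-2/3}))$ in the worst case.

The slow decay contrasts with the exponential decay known for regular smooth problems [2, 3], and with the observation that total variation is nearly local in practice [4]. The exponent $3/2$ is also better than the exponent $1/2$ given by the classical energy argument with a radial cutoff. We obtain it by combining the curvature of the disc with the planarity of the grid.

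Condition (3) cannot simply be dropped. The two sharply truncated Gaussian kernels used in the experiments of [1] violate it, and we show that the pixelwise bound of Theorem 1.2 fails for them.

The remaining sections are arranged as follows. Section 2 describes differences of solutions as flows. Sections 3 and 4 prove the two halves of Theorem 1.1, and Section 5 proves Theorem 1.2. Section 6 discusses earlier work. Section 7 treats other norms and Gaussian blurs, and Section 8 concludes.

## 2. DUAL FORMULATION: FLOWS

Dividing all variables by $\mu$, we assume from now on that $\mu=1$. We write $S=K^\top K$ and $Q_r=\{q\in\mathbb Z^2:|q|\le r\}$. The set of edges with exactly one endpoint in $Q_r$ is denoted by $\partial Q_r$.

The *cell* at $q$ consists of the pixels $q,q-e_1,q-e_2$ and the two edges from $q$ to the other two. We regard a field $F=(F_q)$ with $F_q\in\mathbb R^2$ as a flow, in which $F_{q,i}$ is the current from $q$ to $q-e_i$. Then $(B^\top F)_q$ is the net outflow at $q$.

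The first lemma is a standard decay estimate; see [5].

**Lemma 2.1.** *The $(q,q')$ entries of $S^{-1}$ and $K^{-\top}$ are at most $C\exp(-c|q-q'|)$ in absolute value.*

PROOF. We have $S^{-1}=\sum_{i\ge0}(I-S)^i$. The $i$th term has norm at most $(1-\kappa^2)^i$ and range at most $2\rho i$. Finally, $K^{-\top}=KS^{-1}$. □

**Proposition 2.2.** *We have $x=\hat x(b)$ iff there is a field $v$ such that, for all $q\in\Omega$,*

$$(Sx+B^\top v)_q=(K^\top b)_q,\qquad v_q\in\partial\|\cdot\|\big((Bx)_q\big).\tag{4}$$

*Moreover, $\|\hat x(b)\|_\infty\le C$ and $\|\hat x(b)-\hat x(b')\|\le\|b-b'\|/\kappa$.*

PROOF. Equation (4) is Fermat's rule, and the first bound follows from it and Lemma 2.1. For $\delta=\hat x(b)-\hat x(b')$, monotonicity of the subdifferential gives $\|K\delta\|^2\le\langle b-b',K\delta\rangle$, which yields the second bound. □

We call $(x,v)$ a *local solution on $Q_R$* if $\|v_q\|\le1$ for all $q$ and (4) holds for $q\in Q_R\cap\Omega$.

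**Lemma 2.3.** *If $v\in\partial\|\cdot\|(\xi)$ and $v'\in\partial\|\cdot\|(\xi')$, then $F=v-v'$ and $g=\xi-\xi'$ satisfy*

$$\langle F,g\rangle\ge\tfrac12\|F\|^2\|g\|.\tag{5}$$

*Conversely, if $\|F\|\le1$ and (5) holds, there is $v\in\partial\|\cdot\|(g)$ with $\|v-F\|\le1$.*

PROOF. If $\xi\ne0$, then $\langle F,\xi\rangle=\|\xi\|(1-\langle v,v'\rangle)\ge\frac12\|F\|^2\|\xi\|$. The inequality is trivial if $\xi=0$. Likewise $-\langle F,\xi'\rangle\ge\frac12\|F\|^2\|\xi'\|$, and adding gives (5). For the converse, take $v=0$ if $g=0$. Otherwise take $v=g/\|g\|$ and expand $\|v-F\|^2$. □

## 3. DECAY OF INFLUENCE: UPPER BOUND

We first build a cutoff that is constant along the streamlines of a given planar flow. It changes little across cells with small current, and it lets little current reach the boundary.

**Lemma 3.1.** *Let $F$ be a flow on $\mathbb Z^2$ with $|F_e|\le2$ on every edge. Let $1\le r<t$ be integers, let $\eta>0$, and set $\lambda_q=\eta^{-1}((1+|q|)/t)^{1/4}$. There are weights $\omega_q,\omega_e\in[0,1]$ on the pixels of $Q_t$ and on the edges meeting $Q_t$ such that, with an absolute constant $C$:*

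1. *$(B^\top(\omega F))_q=\omega_q(B^\top F)_q$ on $Q_t$, where $(\omega F)_e=\omega_eF_e$;*
2. *$|\omega_q-\omega_{q'}|\le C\lambda_q$ for adjacent $q,q'\in Q_t$, and $\omega_q=1$ on $Q_r$;*
3. *the two edges $e,e'$ of the cell at $q\in Q_t$ satisfy $|\omega_e-\omega_{e'}|\le C\lambda_q\|F_q\|$, and both weights are $1$ if $q\in Q_r$;*
4. *$\sum_{e\in\partial Q_t}(\omega_eF_e)^2\le C\big(\eta^2t+r+\sum_{q\in Q_t}|(B^\top F)_q|\big)$.*

PROOF. The conditions are closed in $(F,\omega)$, and the weights range over a compact set. We may therefore assume that every $NF_e$ is an integer, for some integer $N\ge1/\eta$.

*Curves.* Draw a small circle around each pixel. Replace each edge $e$ by $N|F_e|$ parallel strands, directed with the current. At a given circle, as long as both incoming and outgoing ends remain, two of opposite kinds are neighbors among the remaining ends, and we join them by a chord. These chords do not cross. At $q$ there remain $N|(B^\top F)_q|$ unmatched ends, all of one kind.

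Inside the square $[-t-\frac12,t+\frac12]^2$ we obtain finitely many disjoint simple directed curves. Call a curve *regular* if it visits no pixel of $Q_r$ and either is closed or has both ends on the boundary of the square. A regular curve has *class* $j\ge0$ if the least value of $|q|$ over its pixels lies in $(2^{-j-1}t,2^{-j}t]$. Set $h_j=2^{-j/4}/(N\eta)$.

*Weights.* Each regular curve separates the square into two parts. Hence there is a locally constant function $H$ on the complement of the regular curves, with $H(0)=0$, that increases by $h_j$ when a curve of class $j$ is crossed from right to left. Assign to a regular curve the value of $H$ just to its left. Assign to any other curve the constant value of $H$ along it. The weight of a curve is $\chi$ of its value, where $\chi(s)=\max\{1-|s|,0\}$.

Let $\omega_e$ be the mean weight of the strands of $e$, and let $\omega_q$ be the mean weight of the unmatched ends at $q$. If $e$ has no strands, use $\chi(H)$ at the point where $e$ meets the circle of its cell, or any weight if that cell is outside $Q_t$. If $q$ has no unmatched ends, use any value of $\chi(H)$ on its circle.

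Matched strands have equal weights, so property 1 holds. No regular curve meets $[-r-\frac12,r+\frac12]^2$, so $H=0$ there. This gives the assertions about $Q_r$.

If a curve of class $j$ visits $q$, then $2^{-j}<2|q|/t$, so $h_j\le2\lambda_q/N$. At most $8N$ strands meet the circle at $q$, so $H$ varies by at most $16\lambda_q$ on it. Adjacent circles can be joined without crossing a curve. This proves property 2. The two edges of a cell are consecutive around its circle, and the arc covering them crosses $N(|F_{q,1}|+|F_{q,2}|)$ strands. This proves property 3.

*Boundary current.* For $e\in\partial Q_t$, write $\omega_e|F_e|=a_e+\sum_ja_{e,j}$, where $a_e$ comes from irregular curves and $a_{e,j}$ from curves of class $j$. An irregular curve that reaches the boundary either has an unmatched end or uses an edge of $\partial Q_r$. Since $a_e\le2$,

$$\sum_ea_e^2\le2\sum_ea_e\le C\Big(r+\sum_{q\in Q_t}|(B^\top F)_q|\Big).$$

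All strands of an edge have the same direction, so $H$ is monotone across that edge. Thus any edge carries at most $2/h_j+1\le3N\eta2^{j/4}$ strands of class $j$ with nonzero weight. In particular $a_{e,j}\le3\eta2^{j/4}$.

A curve of class $j$ that reaches the boundary must also use one of the at most $12\cdot2^{-j}t$ edges of $\partial Q_{\lfloor2^{-j}t\rfloor}$. Hence $\sum_ea_{e,j}\le C\eta2^{j/4}2^{-j}t$, and so

$$\Big(\sum_ea_{e,j}^2\Big)^{1/2}\le C\eta\,t^{1/2}\,2^{-j/4}.$$

Summing over $j$ proves property 4. □

Now let $(x,v)$ and $(x',v')$ be local solutions on $Q_R$ for the same data, with $\|x\|_\infty,\|x'\|_\infty\le C$. Put $\delta=x-x'$ and $F=v-v'$. We set $\delta$, $S\delta$, $B\delta$ and $F$ to zero on pixels and edges not contained in $\Omega$. By Lemma 2.3, for $q\in Q_R$ and either edge $e$ of its cell,

$$(S\delta+B^\top F)_q=0,\qquad d_q:=\langle F_q,(B\delta)_q\rangle\ge c\,F_e^2\,|(B\delta)_e|.\tag{6}$$

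Define $E_j=\sum_{|q|\le2^j}(\delta_q^2+d_q)$.

**Lemma 3.2.** *There is $m_0=m_0(\rho)$ such that, for $j\ge0$, $m\ge m_0$ and $2^{j+m}\le R$,*

$$E_j\le C(E_{j+m}/m)^{3/4}+Cm^{-3}.\tag{7}$$

PROOF. For $j+m/2\le i<j+m$ let

$$A_i=\sum_{|q|\le2^{i+1}}\big((1+|q|)2^{-i}\big)^{1/4}(\delta_q^2+d_q).$$

Summing a geometric series gives $\sum_iA_i\le CE_{j+m}$. Fix $i$ with $A:=A_i\le CE_{j+m}/m$. We may assume $A>0$. By averaging, there is an integer $t\in[2^i,\frac32 2^i]$ with

$$Z:=\sum_{||q|-t|\le2\rho}\delta_q^2\le CA/t.$$

Since $\delta$ is bounded, also $Z\le Ct$, and therefore $Z\le CA^{3/4}$. By (6) and the Cauchy-Schwarz inequality,

$$\sum_{q\in Q_t}|(B^\top F)_q|\le C\sum_{|q|\le t+2\rho}|\delta_q|\le CtA^{1/2}.$$

Apply Lemma 3.1 with $r=2^j$ and $\eta=A^{1/4}$. Then

$$\sum_{q\in Q_t}\lambda_q(\delta_q^2+d_q)\le CA^{3/4}.\tag{8}$$

Summation by parts, Equation (6), and properties 1 and 4 give

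$$\sum_{q\in Q_t}\Big(\omega_q\delta_q(S\delta)_q+\langle(\omega F)_q,(B\delta)_q\rangle\Big)\le CZ^{1/2}\big(tA^{1/2}+2^j\big)^{1/2}\le CA^{3/4}+CA^{1/2}2^{-m/4}.\tag{9}$$

We bound the two terms on the left from below. For every set $U$ of pixels, (3) implies

$$\sum_{q\in U}\delta_q(S\delta)_q\ge\kappa^2\sum_{q\in U}\delta_q^2-\sum_{q\in U,\,q'\notin U}|S_{qq'}\delta_q\delta_{q'}|.$$

Put $\omega_q=0$ outside $Q_t$, take $U=\{q:\omega_q>s\}$, and integrate over $s\in(0,1)$. The error term becomes $\sum_{q,q'}(\omega_q-\omega_{q'})_+|S_{qq'}\delta_q\delta_{q'}|$. By property 2, pairs inside $Q_t$ contribute at most $C\sum\lambda_q\delta_q^2$. The other pairs contribute at most $CZ$. With (8), we obtain

$$\sum_{q\in Q_t}\omega_q\delta_q(S\delta)_q\ge\kappa^2\sum_{q\in Q_r}\delta_q^2-CA^{3/4}.$$

Next let $e,e'$ be the edges of the cell at $q$, with $|F_e|\ge|F_{e'}|$. By property 3 and (6),

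$$\langle(\omega F)_q,(B\delta)_q\rangle=\omega_{e'}d_q+(\omega_e-\omega_{e'})F_e(B\delta)_e\ge\omega_{e'}d_q-C\lambda_qd_q.$$

Inserting both bounds in (9) and using (8) yields $E_j\le CA^{3/4}+CA^{1/2}2^{-m/4}$. By Young's inequality, the right side is at most $CA^{3/4}+C2^{-3m/4}$. This proves (7). □

**Theorem 3.3.** *Assume (3). Two local solutions on $Q_R$, $R\ge2$, for the same data and with $\|x\|_\infty,\|x'\|_\infty\le C$, satisfy $|x_0-x'_0|\le C'(\log R)^{-3/2}$.*

PROOF. Let $n=\lfloor\log_2R\rfloor$, which we may assume large. We have $E_n\le C4^n$. With $m=m_0$, Equation (7) gives $1+E_j\le C(1+E_{j+m_0})^{3/4}$. Applying this $\lfloor n/(2m_0)\rfloor$ times shows that $E_{n'}\le C$ for $n'=\lfloor n/2\rfloor$.

For $m_0\le2^i\le n'$ put $a_i=1+8^iE_{n'-2^i}$. The first of these numbers is bounded. Equation (7) with $m=2^i$ and $j=n'-2^{i+1}$ gives $a_{i+1}\le Ca_i^{3/4}$, so all of them are bounded. Taking the largest $i$ gives $\delta_0^2\le Cn^{-3}$. □

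If $b=b'$ on $Q_R$, the two solutions of (4) are local solutions on $Q_{R-\rho}$ for the same data. They are bounded by Proposition 2.2. After translating $o$ to the origin, Theorem 3.3 gives the upper bound in Theorem 1.1.

## 4. DECAY OF INFLUENCE: LOWER BOUND

Think of $\delta$ as an electric potential. Condition (5) lets current run uphill on one edge of a cell, provided enough runs downhill on the other. A cell can therefore act as a transformer, with a relative loss proportional to its current. We connect such cells in a binary tree.

**Proposition 4.1.** *There is $\varepsilon=\varepsilon(\rho,\kappa)>0$ with the following property. For every $n\ge1$ and every sufficiently large square $\Omega$, there are $\delta$, $F$ and a pixel $o$ such that:*

- *$\|\delta\|_\infty\le1$ and $\delta_o\ge\varepsilon n^{-3/2}$;*
- *at every $q$, we have $\|F_q\|\le1$, and (5) holds for $F_q$ and $g=(B\delta)_q$;*
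- *$S\delta+B^\top F=0$ within distance $2^{n+1}$ of $o$.*

PROOF. The constants in this proof do not depend on $\varepsilon$ or $n$. For $0\le j\le n$ set

$$w_j=\varepsilon(n^{-3/2}2^{-j}+n^{-2}),\qquad V_j=2^{-j}w_j.$$

Then $\nu_j:=V_j/V_{j+1}\in[2,4]$, and

$$\sum_jw_j^2\le C\varepsilon^2n^{-3},\qquad\sum_jw_j\le C\varepsilon,\qquad w_j\ge\varepsilon n^{-2}.\tag{10}$$

*The potential.* The block $[s,y]$ is the set $\{5s,\dots,5s+4\}\times\{5y,\dots,5y+4\}$. For $a=i2^{-j}$ with $0\le i<2^j$, the *wire* $W(j,a)$ of generation $j$ consists of the blocks with

$$8\cdot2^j\le s<16\cdot2^j,\qquad y-\lfloor sa\rfloor\in\{0,1\},$$

together with the end plate $s=16\cdot2^j-1$, $16i-1\le y\le16i+9$. For $j<n$, its children are $W(j+1,a)$ and $W(j+1,a+2^{-j-1})$. They begin next to the plate, at heights $16i$ and $16i+8$.

Let $z$ be the lower left pixel of the lower first block of a child. We transfer the single pixel $z-e_1+e_2$ from the parent to the child. The pixels in no wire form the *ground*. The cell at $z$, called a *junction*, has one pixel each in the child, the parent and the ground.

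Put $\delta=V_j$ on the wires of generation $j$ and $\delta=0$ on the ground. Let $o$ be the center of the block $[8,0]$, so that $\delta_o=V_0\ge\varepsilon n^{-3/2}$. We place the whole construction well inside $\Omega$.

*Paths for the current.* For $a\in[0,1]\cap2^{-n}\mathbb Z$, let $j\ge0$ be least with $2^ja\in\mathbb Z$. The *return path* $\Gamma(a)$ consists of the blocks with

$$8\cdot2^j\le s<16\cdot2^n,\qquad y-\lfloor sa\rfloor\in\{-3,-2\}.$$

Within a column, consecutive values of $\lfloor sa\rfloor$ differ by between $8$ and $16$. In a plate column the plates leave the heights $16i-6,\dots,16i-2$ empty. Hence the return paths are disjoint, connected and contained in the ground. In every column that meets a wire, each maximal vertical run of ground blocks meets a return path.

Call an edge *free* if $\delta$ is constant on its cell. The segment between the centers of two side-adjacent blocks of one wire, or of the ground, consists of free edges. In coordinates centered at a junction pixel $z$, the following paths are also free:

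$$\begin{aligned}&(0,0),(0,1),(1,1),(2,1),(2,2);\\&(-1,0),(-2,0),(-3,0),(-3,1),(-3,2);\\&(0,-1),(1,-1),(2,-1),(2,-2),(2,-3).\end{aligned}$$

The transferred pixel is what makes the first edge of the first path free. These paths join the junction to block centers of the child, the parent and the ground. If the child has slope $a$, this ground block lies directly above a block of $\Gamma(a)$.

*Local currents.* We seek $F=B\delta+F^{(1)}+F^{(2)}$. The balance equation asks that $F^{(1)}+F^{(2)}$ have net inflow $\zeta_q$ at $q$, where $\zeta=(S+B^\top B)\delta$.

Let $j(q)$ be the generation of the column of $q$, taken as $0$ before the first wire and $n$ after the last. Then $|\zeta_q|\le CV_{j(q)}$, and $\zeta$ vanishes beyond a bounded distance from the wires. Send the current $\zeta_q$ to $q$ along a path of bounded length. If $q$ is in a wire, the path stays in that wire and starts at one of its block centers. Otherwise it stays in the ground and starts at a block center of a return path.

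The sum $F^{(1)}$ of these currents satisfies $\|F^{(1)}_q\|\le CV_{j(q)}$ and uses only edges on which $B\delta=0$. The absolute values of the currents drawn from a wire $W$ of generation $j$ sum to at most $Cw_j$. Let $D_W$ be their signed sum. For a return path, the absolute values sum to at most $C\sum_jw_j\le C\varepsilon$.

*Main currents.* Let $W$ have generation $j<n$. At the junction of each of its two children, set

$$F^{(2)}_z=\big(I_W,\ (\nu_j-1)I_W+68I_W^2\big).\tag{11}$$

Define $I_W$ by $2I_W=D_W$ at the root, and for a child $W'$ of generation less than $n$ by

$$2I_{W'}=\nu_jI_W+68I_W^2+D_{W'}.$$

The currents entering and leaving each wire of generation less than $n$ then balance. We connect them along a tree of free edges of that wire. We do the same in each wire of generation $n$ and in each return path with its junctions, taking any imbalance from a block center in the last column. This defines $F^{(2)}$. Now $S\delta+B^\top F$ vanishes outside the last block column, whose distance from $o$ exceeds $2^{n+1}$.

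Let $I_j$ be the largest $|I_W|$ in generation $j$. The recursion gives

$$w_0I_0\le Cw_0^2,\qquad w_{j+1}I_{j+1}\le(1+68I_j)\,w_jI_j+Cw_{j+1}^2.$$

As long as $\prod_{i<j}(1+68I_i)\le2$, Equation (10) yields $w_jI_j\le C\varepsilon^2n^{-3}$, hence $I_j\le C\varepsilon/n$. For small $\varepsilon$ these bounds keep the product below $2$, so they hold for all $j$ by induction. A return path serves at most $n$ junctions. Therefore $\|F_q\|\le C\varepsilon\le1$ everywhere.

*Verification of (5).* Let $g=(B\delta)_q$. There is nothing to prove if $g=0$. Otherwise $cV_{j(q)}\le\|g\|\le C\varepsilon$. The vector $F^{(0)}=g+F^{(1)}_q$ satisfies $\|F^{(0)}\|\le C\|g\|$, so for small $\varepsilon$

$$\langle F^{(0)},g\rangle=\|g\|^2\ge\|F^{(0)}\|^2\|g\|.$$

On such a cell $F^{(2)}_q=0$, unless the cell is a junction. At a junction, $g=V_{j+1}(1-\nu_j,1)$, so $\|g\|\le4V_{j+1}$. Also $\|F^{(2)}_q\|^2\le17I_W^2$ once $68|I_W|\le1$. Hence

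$$\langle F_q^{(2)},g\rangle=68V_{j+1}I_W^2\ge\|F^{(2)}_q\|^2\|g\|.$$

Since $\|F_q\|^2\le2\|F^{(0)}\|^2+2\|F^{(2)}_q\|^2$, adding the two inequalities gives (5). □

PROOF OF THE LOWER BOUND IN THEOREM 1.1. By Lemma 2.3, choose $v_q\in\partial\|\cdot\|((B\delta)_q)$ with $\|v_q-F_q\|\le1$. Define

$$b=K\delta+K^{-\top}B^\top v,\qquad b'=K^{-\top}B^\top(v-F).$$

Proposition 2.2 gives $\hat x(b)=\delta$ and $\hat x(b')=0$. By Lemma 2.1, both data are bounded by some $M_0(\rho,\kappa)$.

The same lemma shows that $b-b'=K^{-\top}(S\delta+B^\top F)$ has Euclidean norm at most $C2^n\exp(-c2^n)$ on $o+Q_{2^n}$. Replace $b$ by $b'$ on that square. By Proposition 2.2,

$$\Lambda(2^n)\ge\varepsilon n^{-3/2}-C2^n\exp(-c2^n).$$

Since $\Lambda$ is nonincreasing, the claim follows. □

## 5. CONVERGENCE ANALYSIS OF THE GAUSS-SEIDEL METHOD

We shall show that $x^k$ is close to a local solution on a square of radius $k^{1/8}$. For this purpose we allow the radius of the disc at each pixel to be $0$ or $1$, and we write $\mathcal V$ for the product of these discs.

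Put $z=(u,v,x)$ and $\Delta z^k=z^{k+1}-z^k$. The matrix $T=\alpha_1^{-1}I-\beta KK^\top$ is uniformly positive definite. With $y^k=x^k-\beta(K^\top u^{k+1}+B^\top v^k)$, the first two steps of scheme (2) become

$$T\Delta u^k+u^{k+1}+b=Ky^k,\qquad v^{k+1}=P(v^k+\alpha_2By^k).\tag{12}$$

Let $\theta_q=\exp(-|q|/\ell)$ and $\|a\|_\theta=\|\theta a\|$. The value $\ell=\infty$ is allowed.

**Lemma 5.1.** *Let $z^k$ be the difference of two runs whose data and radii agree outside a set $\Sigma$. If $\Sigma\ne\emptyset$, assume that the data and the initial fields $v^0$ have bounded entries. Put $\Phi=\sum_{q\in\Sigma}\theta_q^2$. For $\ell\ge\ell_0$ there is a quadratic form with $c\|z\|_\theta^2\le\mathcal L(z)\le C\|z\|_\theta^2$ such that*

$$\mathcal L(z^{k+1})\le(1+C\ell^{-2})\mathcal L(z^k)-c\big(\|u^k\|_\theta^2+\|x^k\|_\theta^2+\|B^\top v^k\|_\theta^2+\|\Delta z^k\|_\theta^2\big)+C\Phi.$$

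PROOF. We drop the index $k$ and write $+$ for $k+1$. All norms and inner products in this proof are weighted by $\theta$. Each of $K$, $B$, $T$ and their transposes is bounded and has finite range. Commuting one of them with $\theta$, or moving it across the inner product, therefore causes a relative error $O(1/\ell)$.

Put $\sigma=K^\top u^++B^\top v$ and $\tau=K^\top u^++B^\top v^+$, so that $y=x-\beta\sigma$ and $\Delta x=-\gamma\tau$. Let

$$\mathcal L_0(z)=(\theta u)^\top T(\theta u)+\|v\|^2/\alpha_2+\|x\|^2/\gamma.$$

We add three relations:

- The first is the difference of the two $u$-equations in (12), paired with $2u^+$.
- The second is the sum, with weights $2\theta_q^2$, of the bounds on $v_q^+\cdot(\Delta v_q/\alpha_2-(By)_q)$. This quantity is nonpositive for $q\notin\Sigma$, since projections are firmly nonexpansive. It is at most $C(1+|(By)_{q,1}|+|(By)_{q,2}|)$ for $q\in\Sigma$.
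- The third is $(\|x^+\|^2-\|x\|^2)/\gamma=-2\langle x,\tau\rangle+\gamma\|\tau\|^2$.

Since $\gamma\le\beta$, the cross terms satisfy

$$-2\beta\langle\tau,\sigma\rangle+\gamma\|\tau\|^2\le\beta\|B^\top\Delta v\|^2-\beta\|\sigma\|^2.$$

We obtain

$$\mathcal L_0(z^+)-\mathcal L_0(z)\le-c\big(\|\Delta u\|^2+\|u^+\|^2+\|\sigma\|^2\big)-\mathcal D+\mathcal E,$$

where $\mathcal D=\|\Delta v\|^2/\alpha_2-\beta\|B^\top\Delta v\|^2$ and

$$\mathcal E=\frac C\ell\big(\|u^+\|\|\Delta u\|+\|u^+\|\|y\|+\|v^+\|\|y\|\big)+C\Phi+C\Phi^{1/2}\big(\|u^+\|+\|y\|\big).$$

For large $\ell$, Equations (3) and (12) give $\|y\|\le C(\|\Delta u\|+\|u^+\|+\Phi^{1/2})$. Consequently

$$Y:=\|u\|^2+\|u^+\|^2+\|x\|^2+\|y\|^2+\|B^\top v\|^2\le C\big(\|\Delta u\|^2+\|u^+\|^2+\|\sigma\|^2+\Phi\big).$$

The unweighted norm of $B$ is at most $\sqrt8$, so $\mathcal D\ge-C\ell^{-1}\|\Delta v\|^2$. Thus, for $0<s<1$,

$$\mathcal D\ge(s/\alpha_2-C/\ell)\|\Delta v\|^2-2s\beta\big(\|B^\top v\|^2+\|B^\top v^+\|^2\big).$$

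Set $\mathcal L(z)=\mathcal L_0(z)-2s\beta\|B^\top v\|^2$. Choosing first $s$ small and then $\ell_0$ large, we get

$$\mathcal L(z^+)-\mathcal L(z)\le-c\big(Y+\|\Delta v\|^2\big)+\mathcal E+C\Phi.$$

Young's inequality gives $\mathcal E\le\frac c2(Y+\|\Delta v\|^2)+C\ell^{-2}\|v\|^2+C\Phi$. Finally, $\|\Delta z\|^2\le C(Y+\|\Delta v\|^2)$. □

Define $X(v)=S^{-1}(K^\top b-B^\top v)$ and the dual objective $G(v)=\frac12\|KX(v)\|^2$. Then $\nabla G(v)=-BX(v)$. If $w$ minimizes $G$ on a convex set containing $v$, then

$$G(v)-G(w)\ge\tfrac12\kappa^2\|X(v)-X(w)\|^2.\tag{13}$$

If $\hat v$ minimizes $G$ on $\mathcal V$, then $\hat z=(KX(\hat v)-b,\hat v,X(\hat v))$ is a fixed point of the scheme.

**Lemma 5.2.** *For a single run, put $D=\|z^0-\hat z\|$. For $k\ge2$ and $w\in\mathcal V$,*

$$\|x^k-X(v^{k+1})\|\le CD/k,\qquad G(v^{k+1})-G(w)\le C(D/k)\|v^{k+1}-w\|.$$

PROOF. We use Lemma 5.1 with $\ell=\infty$ and $\Sigma=\emptyset$. Comparing the run with $\hat z$ gives

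$$\sum_i\big(\|B^\top(v^i-\hat v)\|^2+\|\Delta z^i\|^2\big)\le CD^2.\tag{14}$$

Comparing it with its shift by one step gives, for $j\le k$,

$$\|\Delta z^k\|^2+\sum_{i\ge j}\big(\|\Delta u^i\|^2+\|\Delta x^i\|^2+\|B^\top\Delta v^i\|^2\big)\le C\|\Delta z^j\|^2.\tag{15}$$

By (12), the vector $\xi^i=y^i-X(v^{i+1})$ equals $S^{-1}(K^\top T\Delta u^i-\Delta x^i/\gamma)$. Convexity of $G$ and the projection inequality yield

$$G(v^{i+1})-G(w)\le-\alpha_2^{-1}\langle\Delta v^i,v^{i+1}-w\rangle+\langle\xi^i,B^\top(v^{i+1}-w)\rangle.\tag{16}$$

Take $w=\hat v$ and sum over $i$. The first term on the right is at most $(\|v^i-\hat v\|^2-\|v^{i+1}-\hat v\|^2)/(2\alpha_2)$, and the second is controlled by (14). Hence $\sum_{i\ge1}(G(v^i)-G(\hat v))\le CD^2$. So there is $1\le j\le k/2$ with

$$G(v^j)-G(\hat v)+\|\Delta z^j\|^2\le CD^2/k.$$

Now take $w=v^i$ in (16), sum over $i\ge j$, and use (15). This gives $\sum_{i\ge j}\|\Delta z^i\|^2\le CD^2/k$. Since $\|\Delta z^k\|\le C\|\Delta z^i\|$ for $j\le i\le k$, we conclude that $\|\Delta z^k\|\le CD/k$.

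The second claim now follows from (16). The first follows from the formula for $\xi^k$ and the identity $x^k-y^k=-\beta(\Delta x^k/\gamma+B^\top\Delta v^k)$. □

PROOF OF THEOREM 1.2. For the original problem $D\le C|\Omega|^{1/2}$. Lemma 5.2 and Equation (13) with $w=\hat v$ give the root mean square bound.

For the pixelwise bound, move the pixel in question to the origin. We may assume that $k$ is large, since a bounded number of steps keeps all entries bounded. Let $L=\lfloor k^{3/4}\rfloor$. Form a second run, marked by tildes, by setting the data, the radii and the initial point to zero outside $Q_L$.

Apply Lemma 5.1 with $\ell=\sqrt k$ and $\Sigma=\Omega\setminus Q_L$. Then $\Phi\le C\exp(-k^{1/4})$, and the initial value of $\mathcal L$ is at most $C\Phi$. Since $(1+C/k)^k$ is bounded,

$$|x_0^k-\tilde x_0^k|^2\le Ck\exp(-k^{1/4}).$$

In the second problem, $\tilde b$, $\tilde z^0$ and every feasible field are supported in $Q_L$. Thus $\tilde D\le CL$. Let $R=\lfloor k^{1/8}\rfloor$, and let $w$ minimize $\tilde G$ among the feasible fields that equal $\tilde v^{k+1}$ outside $Q_R$. Then $\|\tilde v^{k+1}-w\|\le CR$. Lemma 5.2 and Equation (13) give

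$$\|\tilde x^k-\tilde X(w)\|\le CL/k+C(LR/k)^{1/2}\le Ck^{-1/16}.$$

We have $K^\top\tilde b=K^\top b$ on $Q_R$. The optimality condition for $w$ therefore says that $(\tilde X(w),w)$ is a local solution on $Q_R$ for the data $b$. By Lemma 2.1, $\tilde X(w)$ is bounded. Theorem 3.3 gives $|\tilde X(w)_0-\hat x(b)_0|\le C(\log k)^{-3/2}$. The three estimates together prove the pixelwise bound.

Finally, a method that uses only the data within distance $ak$ returns the same value for two data sets that agree there. Its worst-case error is thus at least $\Lambda(ak)/2$, and Theorem 1.1 applies. □

## 6. CONNECTIONS TO EXISTING RESULTS

### 6.1. Connection to Decay of Sensitivity

Rebeschini and Tatikonda [2] prove exponential decay of sensitivity for smooth, strongly convex flow problems on expanders. Shin, Anitescu and Zavala [3] prove it for smooth programs under a strong second-order condition and linear independence of the active constraints. Theorem 1.1 shows that no uniform exponential or polynomial bound holds for model (1), although that model is strongly convex.

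The proof of Lemma 3.2 follows the pattern of a Caccioppoli inequality, and decomposing a planar flow into noncrossing curves is a standard device. The new ingredient is the cutoff of Lemma 3.1. Sending current through a tree embedded in a lattice is familiar from electrical networks [6].

### 6.2. Connection to Pixelwise Results for Total Variation

Louchet and Moisan [4] observe that the interactions in total variation denoising do not travel far in practice, and they design local filters accordingly. Under the assumptions of both halves of Theorem 1.1, the window radius needed to determine a pixel to accuracy $\varepsilon\mu$ in the worst case is $\exp(\Theta(\varepsilon^{-2/3}))$.

For the total variation that sums absolute differences over edges, level-set methods and pixelwise descriptions are available [7–9]. In that model every edge is monotone by itself, so the uphill current in (11) cannot occur.

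### 6.3. Connection to Convergence Rates of Splitting Methods

Lemma 5.1 is a weighted form of [1, Lemma 3.1], with exponential weights in the manner of Combes and Thomas [10]. Comparing a run with its shift follows He and Yuan [11]. Their rate is in a Hilbert norm, with a constant that involves the initial distance to a solution. The local linear rates in [12] apply to a fixed nondegenerate problem after its active structure has been identified. Neither gives a pixelwise bound that is uniform in the image size.

The lower bound of Theorem 1.2 also applies to Algorithm 1 of [1] and to the explicit form of the Chambolle-Pock method [13] used there, when they are started from zero.

## 7. APPLICATIONS TO IMAGE DEBLURRING

### 7.1. Other Norms of the Gradient

**Proposition 7.1.** *Let $1<p<\infty$ and $p'=p/(p-1)$. Theorems 1.1 and 1.2 remain true, with constants depending also on $p$, if model (1) uses $\|(Bx)_q\|_p$ and $P$ projects onto $\ell^{p'}$ balls.*

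PROOF. Only the two uses of Lemma 2.3 need to be replaced. Let $\varphi(s)=|s|^{p'}/p'$. The remainder $\mathcal R(s,s')=\varphi(s')-\varphi(s)-\varphi'(s)(s'-s)$ is comparable to $(|s|+|s'|)^{p'-2}(s-s')^2$.

For $g\ne0$ and $v=\nabla\|\cdot\|_p(g)$, we have $\varphi'(v_i)=g_i/\|g\|_p$. Hence $\|v-F\|_{p'}\le1$ iff

$$\langle F,g\rangle\ge\|g\|_p\sum_i\mathcal R(v_i,v_i-F_i).\tag{17}$$

For $|s|,|s'|\le1$ we have $\mathcal R(s,s')\ge c|\varphi'(s)|(s-s')^2$. So (17) implies $\langle F,g\rangle\ge c\sum_i|g_i|F_i^2$. Applying this at the gradients of both local solutions and adding gives (6). Sections 3 and 5 then go through unchanged.

In Section 4 we must verify (17) on cells with $g\ne0$. Away from the junctions, its left side is $\|g\|^2$ and its right side is at most $C\|g\|^{1+\min\{2,p'\}}$, so it holds for small $\varepsilon$. At a junction both $|v_i|$ are bounded below, so the right side is at most $C_p\|g\|\|F\|^2$. It suffices to enlarge the constant $68$ in (11) and to decrease $\varepsilon$. On cells with $g=0$ we take $v=0$, as before. □

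### 7.2. Gaussian Blurs

Consider the Gaussian blur of size $2h+1$ and standard deviation $\sigma$, with symmetric boundary extension. On an $N\times N$ image it is symmetric, with eigenvalues $f(\pi i/N)f(\pi j/N)$ for $0\le i,j<N$ [14], where

$$f(\xi)=\frac{\sum_{|j|\le h}\exp(-j^2/2\sigma^2)\cos j\xi}{\sum_{|j|\le h}\exp(-j^2/2\sigma^2)}.$$

Condition (3) holds whenever $f$ has no zero. This is the case for size $3$ and $\sigma=0.5$. It is also the case for each $\sigma$ once $h$ is large enough, because the untruncated series is positive by Poisson summation.

The kernels in [1] have $\sigma=10$ and sizes $15$ and $21$, and they behave differently.

**Proposition 7.2.** *For either of these two kernels there is $M_1$ such that the following holds. For every $k$ there are a square, data and a starting point, with entries bounded by $M_1\mu$, for which scheme (2) has $\|x^k-\hat x(b)\|_\infty\ge\mu/2$.*

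PROOF. At a rational multiple of $\pi$, the numerator of $f$ is a nonzero polynomial with algebraic coefficients in the transcendental number $\exp(-1/200)$. Hence $K$ is invertible, $\hat x(b)$ is unique, and $f(\pi)\ne0$. At $\pi/2$ the numerator is less than $-1/2$ for both kernels, so $f(\xi_0)=0$ for some $\xi_0$.

Take $\mu=1$ and let $s$ denote the first coordinate on $\mathbb Z^2$. Put

$$x^\pm=(-1)^s\pm\tfrac12\cos\xi_0s,\quad v=((-1)^s,0),\quad u=-\frac{2(-1)^s}{f(\pi)},\quad b=f(\pi)(-1)^s-u.$$

Then $u=Kx^\pm-b$, $K^\top u+B^\top v=0$ and $v_q=(Bx^\pm)_q/\|(Bx^\pm)_q\|$. So both triples $(u,v,x^\pm)$ are fixed points of (2) on $\mathbb Z^2$.

Restrict them to a square so large that its boundary does not affect the origin within $k$ steps. The two $k$th iterates at the origin are $3/2$ and $1/2$. One of them differs from $\hat x(b)_0$ by at least $1/2$. □

## 8. CONCLUSION

For a uniformly invertible blur of finite range and a sufficiently large bounded range of data, the worst-case influence of distant data in the two-dimensional isotropic L2-TV model has exact order $(\log R)^{-3/2}$. Under the stated step size conditions, the unmodified Gauss-Seidel proximity algorithm attains the corresponding optimal pixelwise rate among methods with finite propagation speed.

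These are worst-case statements, and the constant in our lower bound is small, so they are consistent with good behavior on natural images. Our upper bound for the algorithm does not cover the doubled step $\gamma=2\beta$ tested in [1].
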